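\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{claim}{Claim}

\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\fdia}{\Diamond_{\mathsf F}}
\newcommand{\bdia}{\Diamond_{\mathsf B}}
\newcommand{\fbx}{\Box_{\mathsf F}}
\newcommand{\bbx}{\Box_{\mathsf B}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\lang}{\mathtt{MLC}}
\newcommand{\logic}{\mathbf{MLC}}
\newcommand{\model}{\mathfrak{M}}
\newcommand{\val}[1]{\| #1 \|}
\def\labelitemi{--}

\title{Flat fixpoint logics with converse:\\ mixed connectives and the limits of finite axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enqvist proved that the Kozen--Park system is complete for flat fixpoint logics with converse whose connectives are disjunctive and recurse in a single direction. We extend this to weakly disjunctive connectives that mix directions, provided that they have no \emph{rebound}: along the recursion, a box never directly follows a modality of the opposite direction. With one additional rule per connective we obtain completeness without any form of disjunctiveness, for every set of connectives that either has no rebound or does not recurse through two opposite boxes. Some restriction is necessary. For each type of rebound we give three weakly disjunctive connectives, with a single rebound among them, whose logic has no axiomatization by finitely many axiom and rule schemes. So Santocanale and Venema's theorem, that every flat logic with finitely many connectives is finitely axiomatizable, fails in the presence of converse.
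\end{abstract}

\section{Introduction}

A \emph{flat modal fixpoint logic} is obtained from basic modal logic by choosing some formulas $\chi(x,\vec q)$, positive in $x$, and adding for each of them a connective $\sharp_\chi$ that denotes its least fixpoint. Computation tree logic and the logic of common knowledge are familiar cases. Every such logic comes with a natural proof system, the \emph{Kozen--Park system}, whose fixpoint principles are
$$\chi(\sharp_\chi\vec\theta,\vec\theta)\to\sharp_\chi\vec\theta
\qquad\text{and}\qquad
\frac{\chi(\gamma,\vec\theta)\to\gamma}{\sharp_\chi\vec\theta\to\gamma}.$$
For the modal $\mu$-calculus \cite{kozen} these principles are complete \cite{walu}. Fragments do not automatically inherit completeness, since a proof may need an invariant $\gamma$ that the fragment cannot express. Santocanale and Venema \cite{sv} proved two general theorems for flat logics. The first says that the Kozen--Park system is complete if the connectives are \emph{untied}, a restriction on conjunctions. The second says that, for arbitrary connectives, finitely many additional axioms and rules per connective give completeness. Schr\"oder and Venema \cite{schv} generalized the first theorem to coalgebraic logics.

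Enqvist \cite{enqvist} added the converse modality. He proved that the Kozen--Park system is complete if each connective is disjunctive and its recursion runs either only forward or only backward. The first problem at the end of his paper has two parts: to find a notion of disjunctiveness that allows the directions to mix, and to decide whether the second theorem of Santocanale and Venema can be adapted to converse. Later work on the two-way $\mu$-calculus and its alternation-free fragment has produced infinitary and cyclic sequent calculi \cite{ajl,aelmv,rv,kv}, and Tamura \cite{tamura} has proved Kozen's axioms complete for the hybrid $\mu$-calculus without converse. These results do not provide Hilbert systems within the language of a given flat logic with converse.

We answer both parts of Enqvist's problem. What matters is how the recursion changes direction. If it turns at a diamond, a model construction can supply a fresh witness. If it turns at a box, it is sent back to the point it came from. We call the second situation a \emph{rebound}. Our results are as follows.
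\begin{itemize}
\item The Kozen--Park system is complete for every set of \emph{weakly disjunctive} connectives without rebounds (Theorem \ref{t:kp}). This class contains Enqvist's, and also connectives that recurse through all four modalities.
\item One additional rule per connective gives completeness for every \emph{tame} set, with no restriction on conjunctions (Theorem \ref{t:tame}). A set is tame if it has no rebounds, or if it does not recurse through two opposite boxes.
\item A single rebound, of any type, can make finite axiomatization impossible, even for weakly disjunctive connectives and whatever rule schemes are used (Theorem \ref{t:neg}).
\end{itemize}
The first two results hold for any finite number of accessibility relations and need no guardedness assumption. The third uses just one relation. It does not say that every set which is not tame behaves badly.

Several ingredients have a history. Applying the induction rule to a disjunction of atoms goes back to Kozen and Parikh \cite{kp}, and is the central step of \cite{enqvist}. Our additional rule follows \cite{sv} in expressing the subset construction of Arnold and Niwi\'nski \cite{an}. We add a clause for excursions that return to their starting point, in the spirit of Vardi's detours \cite{vardi} and the trace atoms of \cite{rv}. Weak disjunctiveness is a relative of aconjunctivity \cite{kozen,walu}, and its special case of recursion through diamonds only is close to the continuous $\mu$-calculus treated in \cite{rvcont}. Our scheduling of eventualities is a variant of the focus and permutation methods of \cite{ls,hsd}. The negative result uses an algebra of finite and cofinite sets, a device familiar from incompleteness proofs in tense logic \cite{thomason}, and the standard unifier for discriminator varieties \cite{burris}.

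The only background we use is the Knaster--Tarski theorem and the canonical model construction for normal tense logics \cite{bdrv}.

\section{Flat fixpoint logics with converse}

\subsection{Syntax and semantics}

Fix a finite set $\Dir$ of \emph{directions}, with an involution $a\mapsto\bar a$ that has no fixed points. The setting of \cite{enqvist} is $\Dir=\{\mathsf F,\mathsf B\}$. For a set $\Gamma$ of connectives, the language $\lang_\Gamma$ is given by
$$\varphi::=\bot\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond_a\varphi\mid\sharp_\chi(\varphi_1,\dots,\varphi_n),$$
where $p$ ranges over a countably infinite set of variables, $a\in\Dir$ and $\chi(x,q_1,\dots,q_n)\in\Gamma$. The other Boolean operations and the boxes $\Box_a$ are the usual abbreviations. The proper subformulas of $\sharp_\chi\vec\theta$ are the subformulas of the $\theta_i$.

Here a \emph{connective} is a $\sharp$-free formula $\chi(x,\vec q)$ built from $x$ and formulas not containing $x$ by means of $\vee,\wedge,\Diamond_a,\Box_a$. Pushing negations inwards brings any formula positive in $x$ into this form, with no effect on the semantics or on Kozen--Park provability.

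A \emph{model} is a structure $(W,(R_a)_{a\in\Dir},V)$ in which $R_{\bar a}$ is the converse of $R_a$. The diamond $\Diamond_a$ is interpreted by $R_a$, and $\sharp_\chi\vec\theta$ denotes the least pre-fixpoint of the map on subsets of $W$ defined by $\chi(-,\vec\theta)$. We write $u\Vdash\varphi$ for truth at $u$. A formula is \emph{valid} if it is true at all points of all models.

\begin{defi}
The \emph{parts} of a connective $\chi$ are the formulas obtained by decomposing $\chi$ along $\vee,\wedge,\Diamond_a,\Box_a$, stopping at $x$ and at formulas not containing $x$. They include $\chi$ itself. A part is \emph{active} if it contains $x$. A \emph{move of direction $a$} is an active part of the form $\Diamond_ad$ or $\Box_ad$. For a set $M$ of moves we put
$$M^a=\{d\mid\Box_ad\in M\}.$$
The sets of moves $\first(d)$ are the least ones such that $\first(d)=\emptyset$ if $d$ is inactive, $\first(d)=\{d\}$ if $d$ is a move, and, for the remaining active parts,
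$$\first(x)=\first(\chi),\qquad \first(d\vee e)=\first(d\wedge e)=\first(d)\cup\first(e).$$
\end{defi}

\begin{defi}
A \emph{rebound} of $\chi$ is a pair of moves $(\Diamond_ad,\Box_{\bar a}e)$ or $(\Box_ad,\Box_{\bar a}e)$ with $\Box_{\bar a}e\in\first(d)$. A direction $a$ is \emph{boxed} in $\Gamma$ if some member of $\Gamma$ has a move $\Box_ad$. The set $\Gamma$ is \emph{tame} if none of its members has a rebound, or if there is no $a$ such that both $a$ and $\bar a$ are boxed in $\Gamma$.
\end{defi}

The \emph{disjuncts} of a formula $g$ are $g$ itself and, if $g=g_1\vee g_2$, the disjuncts of $g_1$ and $g_2$.

\begin{defi}
An active part $d\wedge e$ is called:
\begin{itemize}
\item \emph{independent} if, whenever one of $\first(d),\first(e)$ contains a box of some direction, the other contains no move of that direction;
\item a \emph{cover} if, up to order and bracketing, it is $\Diamond_ae_1\wedge\dots\wedge\Diamond_ae_n\wedge\Box_ag$, where each $e_i$ is a disjunct of $g$.
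\end{itemize}
A connective is \emph{weakly disjunctive} if each of its active conjunctions is independent or a cover.
\end{defi}

\begin{exam}\label{e:examples}
The disjunctive connectives of \cite{enqvist} are generated, for one fixed direction $a$, by
$$\varphi::=\bot\mid\top\mid x\mid\theta\wedge\varphi\mid\varphi\vee\varphi\mid
\Diamond_a\varphi_1\wedge\dots\wedge\Diamond_a\varphi_n\wedge\Box_a(\varphi_1\vee\dots\vee\varphi_n),$$
where $x$ does not occur in $\theta$. An active conjunction in such a formula has an inactive conjunct, or is a conjunction of diamonds, or is a cover. All moves have direction $a$. So these connectives are weakly disjunctive and have no rebounds. The same is true of every connective whose moves are all diamonds, and of
$$q\vee(\fdia\fbx x\wedge\bdia\bbx x)\qquad\text{and}\qquad q\vee\fdia(x\wedge\bdia\bbx x).$$
Any set of connectives that each recurse in one direction is tame, whatever conjunctions they contain. For $\Dir=\{\mathsf F,\mathsf B\}$, so is the set of all connectives in which $x$ is not in the scope of $\bbx$, although many of these have rebounds.
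\end{exam}

\subsection{Axiom systems}

The system $\logic_\Gamma$ consists of the normal modal logic of the operators $\Diamond_a$, with modus ponens and replacement of equivalents, the axioms $\varphi\to\Box_a\Diamond_{\bar a}\varphi$, and the pre-fixpoint axiom and induction rule from the introduction for each $\chi\in\Gamma$. It is sound. A system is \emph{Kripke complete} if it derives every valid formula of its language.

\begin{theo}\label{t:kp}
Let $\Gamma$ be a set of weakly disjunctive connectives without rebounds. Then $\logic_\Gamma$ is Kripke complete.
\end{theo}

By Example \ref{e:examples}, this contains Theorems 1 and 2 of \cite{enqvist}. Next let $\Gamma$ be any tame set. Its set of \emph{excursion directions} is
$$E=\begin{cases}\emptyset&\text{if no member of $\Gamma$ has a rebound,}\\
\{a\mid a\text{ is not boxed in }\Gamma\}&\text{otherwise.}\end{cases}$$
Given $\chi(x,\vec q)\in\Gamma$, let $M,N$ range over the sets of moves of $\chi$ with directions outside $E$. Take new variables $y_M$ and $z_{M,d}$, where $d$ is a part. Informally, $y_M$ says that the moves in $M$ can be completed together, and $z_{M,d}$ says that $d$ follows from them. For a set $S$ of parts put
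$$w_S=\bigvee_N\Big(y_N\wedge\bigwedge_{d\in S}z_{N,d}\Big).$$

\begin{defi}
The \emph{simultaneous induction rule} for $\chi$ has the following premises, for all $M,N$:
\begin{itemize}
\item[(R1)] $z_{M,d}$ for $d\in M$, and $d\to z_{M,d}$ for inactive parts $d$;
\item[(R2)] $z_{M,\chi}\to z_{M,x}$, \ $z_{M,d}\wedge z_{M,e}\to z_{M,d\wedge e}$ \ and \ $z_{M,d}\vee z_{M,e}\to z_{M,d\vee e}$, for active parts $x$, $d\wedge e$ and $d\vee e$ respectively;
\item[(R3)] $\Diamond_a(y_N\wedge z_{N,e})\wedge\bigwedge_{d\in N^{\bar a}}z_{M,d}\to z_{M,\Diamond_ae}$, for moves $\Diamond_ae$ with $a\in E$;
\item[(R4)] $y_\emptyset$, and $\bigwedge_{a}\Box_aw_{M^a}\wedge\bigwedge_{\Diamond_ae\in M}\Diamond_aw_{M^a\cup\{e\}}\to y_M$.
\end{itemize}
Its conclusion is the conjunction, over all sets $S$ of parts, of the formulas
$$\bigwedge_{d\in S}d(\sharp_\chi\vec q,\vec q)\to w_S.$$
The system $\logic^+_\Gamma$ extends $\logic_\Gamma$ by all substitution instances of these rules.
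\end{defi}

\begin{theo}\label{t:tame}
Let $\Gamma$ be a tame set of connectives. Then $\logic^+_\Gamma$ is sound and Kripke complete.
\end{theo}

An \emph{axiomatization} of $\lang_\Gamma$ is a set of rules $\varphi_1,\dots,\varphi_m/\varphi$ in that language, with $m\geq0$, whose substitution instances derive exactly the valid formulas. We do not require the rules to preserve truth in individual models. The tautologies follow from finitely many schemes, and replacement follows from one congruence rule per operator. Theorem \ref{t:tame} therefore gives a finite axiomatization, computable from $\Gamma$, whenever $\Gamma$ is finite and tame.

\begin{theo}\label{t:neg}
Let $\Dir=\{\mathsf F,\mathsf B\}$, $a\in\Dir$ and $\heartsuit\in\{\Diamond_a,\Box_a\}$. There is a set $\Gamma$ of three weakly disjunctive connectives, with exactly one rebound among them, of the form $(\heartsuit d,\Box_{\bar a}e)$, such that $\lang_\Gamma$ has no finite axiomatization.
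\end{theo}

We begin with the soundness part of Theorem \ref{t:tame}.

\begin{prop}[Soundness]\label{p:sound}
If the premises of a simultaneous induction rule are true throughout a model, then so is its conclusion.
\end{prop}

\begin{proof}
Generate pairs $(u,d)$, consisting of a point and a part, inductively. For inactive $d$, generate $(u,d)$ if $u\Vdash d$. Generate $(u,x)$ from $(u,\chi)$. For the other active parts follow the truth conditions; for example, generate $(u,\Box_ad)$ from all pairs $(v,d)$ with $uR_av$. Let $Z$ be the set of $u$ for which $(u,\chi)$ is generated. By induction on $d$, if $d$ is true at $u$ when $x$ denotes $Z$, then $(u,d)$ is generated. So $Z$ is a pre-fixpoint, and $(u,d)$ is generated whenever $u\Vdash d(\sharp_\chi\vec q,\vec q)$.

Call the ordinal stage at which $(u,d)$ is generated the \emph{rank} of $d$ at $u$. Let $M(u,\rho)$ be the set of moves with direction outside $E$ and rank at most $\rho$ at $u$. We show by induction on $\rho$ that, for all $u$:
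\begin{enumerate}
\item $u\Vdash y_{M(u,\rho)}$;
\item $u\Vdash z_{M,d}$ if $M\supseteq M(u,\rho)$ and $d$ has rank at most $\rho$ at $u$;
\item $u\Vdash w_S$ if all members of $S$ have rank at most $\rho$ at $u$.
\end{enumerate}
Item (3) follows from (1) and (2), and implies the proposition. Note also that $w_\emptyset$ is true everywhere, since $y_\emptyset$ is.

For (1), put $M=M(u,\rho)$. If $uR_av$, the finitely many members of $M^a$ have rank below $\rho$ at $v$, so $v\Vdash w_{M^a}$. If $\Diamond_ae\in M$, then $e$ also has rank below $\rho$ at one such $v$, and there $w_{M^a\cup\{e\}}$ is true. Now apply (R4).

For (2), inactive parts and moves with direction outside $E$ are handled by (R1). The variable $x$, conjunctions and disjunctions are handled by (R2) and the induction hypothesis. No direction in $E$ is boxed, so only $d=\Diamond_ae$ with $a\in E$ remains. Choose $v$ with $uR_av$ at which $e$ has rank $\rho'<\rho$, and put $N=M(v,\rho')$. Then $v\Vdash y_N\wedge z_{N,e}$. Since $vR_{\bar a}u$, every $g\in N^{\bar a}$ has rank below $\rho'$ at $u$, and so $u\Vdash z_{M,g}$. Now apply (R3).
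\end{proof}

\section{Plans}

We prove Theorems \ref{t:kp} and \ref{t:tame} together. In the \emph{first setting}, $\Gamma$ is as in Theorem \ref{t:kp}, so that $E=\emptyset$, and $\vdash$ refers to $\logic_\Gamma$. In the \emph{second setting}, $\Gamma$ is tame and $\vdash$ refers to $\logic_\Gamma^+$.

\subsection{Basic definitions}

Fix a finite set $\Sigma$ of formulas that is closed under subformulas and contains $\chi(\sharp_\chi\vec\theta,\vec\theta)$ whenever it contains $\sharp_\chi\vec\theta$. Every formula lies in such a set. An \emph{atom} is a set $A=\Theta\cap\Sigma$ with $\Theta$ maximal consistent. Let $\widehat A$ be the conjunction of the members of $A$ and the negations of the members of $\Sigma\setminus A$. Thus $\widehat A\in\Theta$ iff $\Theta\cap\Sigma=A$.

Write $\Theta\to_a\Theta'$ for the canonical relation on maximal consistent sets. The converse axioms make $\to_{\bar a}$ the converse of $\to_a$. The existence lemma says that $\Diamond_a\psi\in\Theta$ iff $\psi\in\Theta'$ for some $\Theta'$ with $\Theta\to_a\Theta'$. For atoms, write $A\to_aB$ if $A=\Theta\cap\Sigma$ and $B=\Theta'\cap\Sigma$ for some $\Theta\to_a\Theta'$. Then $A\to_aB$ iff $B\to_{\bar a}A$, and for $\Diamond_a\psi\in\Sigma$ we have
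\begin{equation}\label{eq:atoms}
\Diamond_a\psi\in A\quad\text{iff}\quad\psi\in B\text{ for some $B$ with }A\to_aB.
\end{equation}

The following notions are relative to a formula $f=\sharp_\chi\vec\theta\in\Sigma$. For a part $d$ of $\chi$ write $d[\gamma]$ for $d(\gamma,\vec\theta)$; note that $d[f]\in\Sigma$. A set $S$ of parts is \emph{present} in $A$ if $d[f]\in A$ for all $d\in S$.

\begin{defi}
In the first setting, a set $M$ of moves is \emph{admitted} if for each $a$, either $M^a=\emptyset$, or $M^a$ is a singleton $\{g\}$ and $e$ is a disjunct of $g$ whenever $\Diamond_ae\in M$. In the second setting, $M$ is \emph{admitted} if its members have directions outside $E$.

The \emph{requests} of $M$ at an atom $A$ are the triples
$$(a,\psi,M^a)\ \text{ for }\Diamond_a\psi\in A,\qquad (a,e[f],M^a\cup\{e\})\ \text{ for }\Diamond_ae\in M.$$
\end{defi}

In both settings, subsets of admitted sets are admitted.

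\begin{defi}
For admitted sets $M$, we generate the statements ``$M$ \emph{secures} $d$ at $A$'' and ``$M$ is a \emph{plan} at $A$'' by simultaneous induction. To secure a set means to secure all its members.
\begin{itemize}
\item[(P1)] $M$ secures $d$ at $A$ if $d\in M$, or if $d$ is inactive and $d[f]\in A$.
\item[(P2)] At $A$, the set $M$ secures the part $x$ if it secures $\chi$. It secures an active conjunction if it secures both arguments, and an active disjunction if it secures one argument.
\item[(P3)] For $a\in E$, the set $M$ secures a move $\Diamond_ae$ at $A$ if there are $B,N$ such that $A\to_aB$, $N$ is a plan at $B$, $N$ secures $e$ at $B$, and $M$ secures $N^{\bar a}$ at $A$.
\item[(P4)] The empty set is a plan at $A$. A nonempty $M$ is a plan at $A$ if it is present in $A$ and each of its requests $(a,\psi,S)$ is \emph{met}: there are $B,N$ such that $A\to_aB$, $\psi\in B$, $N$ is a plan at $B$, and $N$ secures $S$ at $B$.
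\end{itemize}
The \emph{height} of a statement is the least height of a derivation of it by these clauses, and the height of a plan is that of the statement that it is a plan. A set $S$ is \emph{settled} at $A$ if some plan at $A$ secures $S$ at $A$.
\end{defi}

By (\ref{eq:atoms}), the requests of the empty plan are met as well.

\subsection{Basic operations on plans}

\begin{prop}\label{p:basic}
Let $M,M'$ be admitted and let $A$ be an atom.
\begin{enumerate}
\item If $M$ is a plan at $A$ and $M'\subseteq M$, then $M'$ is a plan at $A$.
\item If $M$ secures $d$ at $A$ and $M'\supseteq M$, then $M'$ secures $d$ at $A$. When $E=\emptyset$, it suffices that $M'\supseteq M\cap\first(d)$.
\item Every set settled at $A$ is present in $A$.
\end{enumerate}
In (1) and (2) the height does not increase.
\end{prop}

\begin{proof}
For (1), each request of $M'$ arises from a request of $M$ by shrinking the third component, so the same witnesses meet it.

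Item (2) is an induction on the derivation, replacing $M$ by $M'$ and keeping the witnesses $B,N$ in (P3). If $E=\emptyset$, only (P1) and (P2) occur. Passing from the conclusion of (P2) to a premise does not enlarge $\first$, so every move used in (P1) belongs to $\first(d)$.

For (3), show by induction on the derivation that $d[f]\in A$ whenever a set present in $A$ secures $d$ at $A$. For $d=x$ this uses the pre-fixpoint axiom. In (P3) the induction hypothesis gives $e[f]\in B$, and (\ref{eq:atoms}) gives $\Diamond_ae[f]\in A$. The other cases are immediate.
\end{proof}

\section{Using the induction rules to find plans}

Call a set of parts \emph{relevant} if it is a singleton, or has the form $M^a$ or $M^a\cup\{e\}$ with $M$ admitted and, in the last case, $\Diamond_ae\in M$. The induction rules are needed only for the following converse to Proposition \ref{p:basic}(3).

\begin{prop}\label{p:settled}
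In both settings, and for every $f=\sharp_\chi\vec\theta\in\Sigma$, each relevant set that is present in an atom is settled at that atom.
\end{prop}

\begin{proof}[Proof in the first setting]
By (P2), a set that secures an active part $e$ also secures every part of which $e$ is a disjunct. So, for admitted $M$ and $\Diamond_ae\in M$, the set $M^a\cup\{e\}$ is settled wherever $\{e\}$ is. Since $M^a$ has at most one member and $\emptyset$ is settled everywhere, it suffices to treat singletons. Put
$$\delta=\bigvee\{\widehat A\mid f\in A\text{ and $\{\chi\}$ is settled at }A\}.$$
Then $\vdash\delta\to f$, and hence $\vdash d[\delta]\to d[f]$ for every part $d$.

\begin{claim}\label{c:delta}
If $\Theta$ is maximal consistent and $d[\delta]\in\Theta$, then $\{d\}$ is settled at $A=\Theta\cap\Sigma$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:delta}]
We use induction on the length of $d$. An inactive $d$ is secured by the empty plan. For $d=x$ use the definition of $\delta$ and (P2). For a disjunction use the induction hypothesis and (P2).

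Suppose that $d$ is a move or a cover. Let $M=\{d\}$ in the first case, and let $M$ consist of the active modal conjuncts of $d$ in the second. Then $M$ is admitted and $m[\delta]\in\Theta$ for all $m\in M$, so $M$ is present in $A$. We check that its requests are met.
\begin{itemize}
\item For $(a,\psi,M^a)$, choose $\Theta'$ with $\Theta\to_a\Theta'$ and $\psi\in\Theta'$. Either $M^a$ is empty, or $M^a=\{g\}$ with $g[\delta]\in\Theta'$. By the induction hypothesis, $M^a$ is settled at $\Theta'\cap\Sigma$.
\item For $(a,e[f],M^a\cup\{e\})$, choose $\Theta'$ with $\Theta\to_a\Theta'$ and $e[\delta]\in\Theta'$. Then $e[f]\in\Theta'$. By the induction hypothesis $\{e\}$, and hence $M^a\cup\{e\}$, is settled at $\Theta'\cap\Sigma$.
\end{itemize}
So $M$ is a plan at $A$, and it secures $d$ by (P1) and (P2).

Finally, suppose that $d=d_1\wedge d_2$ is independent. By the induction hypothesis and Proposition \ref{p:basic}, there are plans $M_i\subseteq\first(d_i)$ at $A$ securing $d_i$. Put $M=M_1\cup M_2$. By independence, for each $a$, either $M^a=\emptyset$ or all moves of direction $a$ in $M$ belong to the same $M_i$. Hence $M$ is admitted, and each of its requests is a request of $M_1$ or of $M_2$. So $M$ is a plan at $A$. It secures $d$ by Proposition \ref{p:basic}(2) and (P2).
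\end{proof}

If $\chi[\delta]\in\Theta$, then $f\in\Theta$ by the pre-fixpoint axiom, so $\delta\in\Theta$ by the claim. Thus $\vdash\chi[\delta]\to\delta$, and the induction rule gives $\vdash f\to\delta$. Consequently $d[f]\in\Theta$ implies $d[\delta]\in\Theta$, and a second use of the claim finishes the proof.
\end{proof}

\begin{proof}[Proof in the second setting]
In the simultaneous induction rule for $\chi$, substitute $\vec\theta$ for $\vec q$ and
$$y_M\mapsto\bigvee\{\widehat A\mid M\text{ is a plan at }A\},\qquad
z_{M,d}\mapsto\bigvee\{\widehat A\mid M\text{ secures $d$ at }A\}.$$
Let $w^*_S$ be the resulting instance of $w_S$. A maximal consistent set $\Theta$ contains $w_S^*$ iff $S$ is settled at $\Theta\cap\Sigma$.

Every such $\Theta$ contains the instances of the premises. For (R1), (R2) and $y_\emptyset$, this restates (P1), (P2) and the first sentence of (P4). For (R3) it follows from the existence lemma and (P3). Now suppose that $\Theta$ contains the antecedent of the implication in (R4). By Proposition \ref{p:basic}(3) we have $\vdash w_S^*\to d[f]$ for $d\in S$, so $M$ is present in $\Theta\cap\Sigma$. For the same reason, and by normal modal reasoning, $\Diamond_a(\psi\wedge w_S^*)\in\Theta$ for each request $(a,\psi,S)$ of $M$. By the existence lemma the request is met. So $M$ is a plan at $\Theta\cap\Sigma$, as required.

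The premises are therefore provable, and the rule gives $\vdash\bigwedge_{d\in S}d[f]\to w_S^*$. Thus every set present in an atom is settled there.
\end{proof}

\section{Construction of a tree model}

A \emph{task} at an atom $A$ is a pair $(f,M)$, where $f\in\Sigma$ is a fixpoint formula and $M$ is a nonempty plan for $f$ at $A$. We build a tree in which each node $u$ carries an atom $L(u)$ and a finite list of tasks at $L(u)$. The list contains every task at $L(u)$, possibly more than once. Each child is designated an $a$-child for one direction $a$. The root carries a prescribed atom and any such list.

Suppose that $u$ carries $A$ and the list $(f_1,M_1),\dots,(f_k,M_k)$. It receives children of two kinds.

\paragraph{Ordinary children.} There is one $a$-child for each formula $\Diamond_a\psi\in A$, and one for each pair $(i,\Diamond_ae)$ with $\Diamond_ae\in M_i$. In the second case put $\psi=e[f_i]$, so that again $\Diamond_a\psi\in A$. The \emph{obligation} of the $j$th entry at this child is $S_j=M_j^a$, except that $S_i=M_i^a\cup\{e\}$ in the second case.

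The first entry chooses the atom of the child. The triple $(a,\psi,S_1)$ is a request of $M_1$ at $A$. So there are $B$ and $N_1$ such that $A\to_aB$, $\psi\in B$, and $N_1$ is a plan at $B$ securing $S_1$, where all these statements about $N_1$ have smaller height than the plan $M_1$. (If $k=0$, take any $B$ with $A\to_aB$ and $\psi\in B$.) For $j>1$, the set $S_j$ is relevant and present in $B$. By Proposition \ref{p:settled}, some plan $N_j$ for $f_j$ at $B$ secures it.

By shrinking the plans, without increasing any heights, we can arrange that
\begin{equation}\label{eq:noreturn}
N_j^{\bar a}=\emptyset\quad\text{for all }j.
\end{equation}
This is where tameness is used. If $\Gamma$ has no rebounds, replace $N_j$ by its intersection with $\bigcup_{d\in S_j}\first(d)$, as Proposition \ref{p:basic} allows. Every $d\in S_j$ is the argument of a move of direction $a$, so no box of direction $\bar a$ is left. If $\Gamma$ has a rebound and $a\notin E$, then $a$ is boxed, so $\bar a$ is not, and (\ref{eq:noreturn}) is automatic. If $a\in E$, then $S_j=\emptyset$ and we take $N_j=\emptyset$.

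We call $N_j$ the \emph{heir} of the $j$th entry. The child carries $B$. Its list consists of the pairs $(f_j,N_j)$ with $N_j\neq\emptyset$, in their original order, followed by all tasks at $B$.

\paragraph{Excursion children.} For each $a\in E$, each $B$ with $A\to_aB$, each fixpoint formula $f\in\Sigma$ and each plan $N$ for $f$ at $B$, there is an $a$-child carrying $B$. Its list consists of $(f,N)$, if $N\neq\emptyset$, followed by all tasks at $B$.

\medskip
Let $\model$ be the model on this tree in which $uR_av$ iff $v$ is an $a$-child of $u$ or $u$ is an $\bar a$-child of $v$, and $V(p)=\{u\mid p\in L(u)\}$. Since $uR_av$ implies $L(u)\to_aL(v)$, we obtain from (\ref{eq:atoms}) and the ordinary children that, for $\Diamond_a\psi\in\Sigma$,
\begin{equation}\label{eq:local}
\Diamond_a\psi\in L(u)\quad\text{iff}\quad\psi\in L(v)\text{ for some $v$ with }uR_av.
\end{equation}

\begin{prop}\label{p:truth}
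For all $\varphi\in\Sigma$ and all nodes $u$ of $\model$, we have $u\Vdash\varphi$ iff $\varphi\in L(u)$.
\end{prop}

\begin{proof}
We use induction on the nesting depth of fixpoint connectives in $\varphi$, and within that on length. By (\ref{eq:local}), only the case $\varphi=f=\sharp_\chi\vec\theta$ needs an argument. The induction hypothesis applies to $d[f]$ for every inactive part $d$ of $\chi$.

Let $U=\{u\mid f\in L(u)\}$. By induction on the part $d$, using (\ref{eq:local}), the formula $d(x,\vec\theta)$ is true at $u$ when $x$ denotes $U$ iff $d[f]\in L(u)$. By the pre-fixpoint axiom, $U$ is a pre-fixpoint of $\chi(-,\vec\theta)$. So $u\Vdash f$ implies $f\in L(u)$.

For the converse, say that a part $d$ \emph{holds} at $u$ if $u\Vdash d[f]$, and that a set holds if all its members do. A set $M$ of moves is \emph{safe} at $u$ if $u$ is the root, or if $u$ is an $a$-child and $M^{\bar a}$ holds at its parent. By (\ref{eq:noreturn}), heirs are always safe.

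\begin{claim}\label{c:step}
Let $(f,M)$ be an entry at $u$ with $M$ safe at $u$. If its obligation at every ordinary child holds at that child, then $M$ holds at $u$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:step}]
A move $\Diamond_ae\in M$ is witnessed by the child created for it. If $\Box_ad\in M$, then $a\notin E$, so all $a$-children are ordinary, and $d$ holds at them. The only other possible $R_a$-successor of $u$ is its parent, where $d$ holds by safety.
\end{proof}

\begin{claim}\label{c:secure}
For every node $u$:
\begin{enumerate}
\item if $M$ secures $d$ at $L(u)$ and $M$ holds at $u$, then $d$ holds at $u$;
\item if $(f,M)$ is the first entry at $u$ and $M$ is safe at $u$, then $M$ holds at $u$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim \ref{c:secure}]
We use simultaneous induction, for all nodes, on the height of the securing statement in (1) and of the plan in (2).

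For (1), clause (P1) is covered by the assumption on $M$ and the main induction hypothesis. Clause (P2) preserves truth. In the case of (P3), let $d=\Diamond_ae$, and let $v$ be the excursion $a$-child of $u$ for $f$ and the witnesses $B,N$. By (1), $N^{\bar a}$ holds at $u$, which says that $N$ is safe at $v$. So $N$ holds at $v$: it is empty, or (2) applies. By (1) again, $e$ holds at $v$, so $d$ holds at $u$. Each of these uses of the induction hypothesis concerns a premise of (P3), and hence a smaller height.

For (2), let $v$ be an ordinary child, with heir $N_1$ and obligation $S_1$. The heir is empty, or it is safe, first on the list of $v$ and of smaller height. So it holds at $v$. It secures $S_1$ with smaller heights, so $S_1$ holds at $v$ by (1). Now apply Claim \ref{c:step}.
\end{proof}

\begin{claim}\label{c:all}
If $(f,M)$ is any entry at $u$ and $M$ is safe at $u$, then $M$ holds at $u$.
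\end{claim}

\begin{proof}[Proof of Claim \ref{c:all}]
Let $j$ be the position of the entry. Let $h$ be the height of the first plan on the list of $u$, whichever fixpoint formula it belongs to. We use lexicographic induction on $(j,h)$.

Let $N$ be the heir of the entry at an ordinary child $v$. If $N\neq\emptyset$, it occupies a position $j'\leq j$. If $j'=j$, then none of the first $j$ heirs was omitted, so the list of $v$ begins with the heir of the first entry, whose height is below $h$. In either case the induction hypothesis applies. So $N$ holds at $v$, and by Claim \ref{c:secure}(1) so does the obligation. Now apply Claim \ref{c:step}.
\end{proof}

Finally we show, by induction on the distance of $u$ from the root, that every part $d$ with $d[f]\in L(u)$ holds at $u$. By Proposition \ref{p:settled}, some plan $M$ at $L(u)$ secures $d$. As $M$ is present in $L(u)$, if $u$ is an $a$-child of $t$ then $M^{\bar a}$ is present in $L(t)$, and so holds at $t$. Thus $M$ is safe at $u$. It is empty or occurs on the list of $u$, so it holds at $u$ by Claim \ref{c:all}. By Claim \ref{c:secure}(1), $d$ holds at $u$.

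The pre-fixpoint axiom and the induction rule give $\vdash f\leftrightarrow\chi[f]$. Taking $d=\chi$, we conclude that $f\in L(u)$ implies $u\Vdash f$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:kp} and \ref{t:tame}]
Soundness of $\logic_\Gamma^+$ follows from Proposition \ref{p:sound}. If $\nvdash\varphi$, choose $\Sigma$ containing $\varphi$ and an atom that omits $\varphi$, and build the tree with this atom at the root. By Proposition \ref{p:truth}, $\varphi$ is false at the root.
\end{proof}

\section{Admitting a rebound}

We turn to Theorem \ref{t:neg}. By symmetry we may take $a=\mathsf B$, so that $\heartsuit\in\{\bdia,\bbx\}$. Edges and paths refer to $R_{\mathsf F}$, and an \emph{ancestor} of $u$ is a point with a nonempty path to $u$. Put
$$\kappa=\fbx\bot,\qquad\pi=\fdia\kappa,\qquad
\sigma(q)=\fbx(\kappa\to\neg q)\wedge\fdia\big(\kappa\wedge\bdia\fdia(\kappa\wedge q)\big).$$
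Let $\Gamma$ consist of the connectives
\begin{align*}
\varepsilon(x,q)&=q\vee\fdia x\vee\bdia x,\\
\beta(x)&=\bbx x,\\
\lambda(x,q)&=\bdia\big(\pi\vee(\bdia\top\wedge\heartsuit(\pi\vee x))\big)\vee(\neg\sigma(q)\wedge\fbx x).
\end{align*}
Each active conjunction has an inactive conjunct, so the connectives are weakly disjunctive. The only rebound is $(\heartsuit(\pi\vee x),\fbx x)$. The formula $\boxplus\psi=\neg\sharp_\varepsilon\neg\psi$ says that $\psi$ is true throughout the connected component of the current point. The constant $\sharp_\beta$ says that no infinite backward path starts there.

\begin{prop}\label{p:valid}
For every $k$, the following formula $\varphi_k$ is valid:
$$\pi\wedge\boxplus\Big(\pi\to\bigvee_{i=1}^k(\sigma(p_i)\wedge\sharp_\lambda p_i)\Big)\to\neg\sharp_\beta.$$
\end{prop}

\begin{proof}
Suppose that $u\Vdash\sigma(p)$ and no ancestor of $u$ satisfies $\pi$. Let $Y$ consist of $u$ and its ancestors, and let $x$ denote the complement of $Y$. Then $\pi\vee x$ fails at all ancestors of $u$, so the first disjunct of $\lambda(x,p)$ fails throughout $Y$. The second fails at $u$ because of $\sigma(p)$, and at the other points of $Y$ because they have a successor in $Y$. So the complement of $Y$ is a pre-fixpoint, and $u\nVdash\sharp_\lambda p$.

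The antecedent of $\varphi_k$ therefore implies that each $\pi$-point in the component has an ancestor satisfying $\pi$. Starting from the current point, we obtain an infinite backward path.
\end{proof}

We now give a nonstandard interpretation that refutes $\varphi_k$, but that cannot be told from a model using fewer than $k$ instances of $\sharp_\lambda$. Fix $k\geq3$. Let $W$ consist of a set $C=\{c_1,\dots,c_k\}$, the pairs $(0,n)$ with $n\geq0$, and the pairs $(i,n)$ with $1\leq i\leq k$ and $n\in\mathbb Z$. Write $b_i=(i,0)$ for $1\leq i\leq k$. The edges are
$$(i,n)\longrightarrow(i,n+1)\quad(0\leq i\leq k),\qquad\qquad b_i\longrightarrow c_j\quad(i\neq j).$$
In this frame $\kappa$ defines $C$ and $\pi$ defines $\{b_1,\dots,b_k\}$. Moreover, if $q$ denotes $Q$, then
\begin{equation}\label{eq:select}
u\Vdash\sigma(q)\quad\text{iff}\quad u=b_i\text{ and }Q\cap C=\{c_i\}\text{ for some }i.
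\end{equation}
Indeed, the second conjunct of $\sigma$ forces $u$ to be some $b_i$ and $Q$ to meet $C$, and then the first forces $Q\cap C\subseteq\{c_i\}$. For the converse use $b_i\longrightarrow c_j\longleftarrow b_l\longrightarrow c_i$ with $i,j,l$ distinct.

Every point has finitely many neighbours, and all but finitely many points have both a successor and a predecessor. So the finite and cofinite subsets of $W$ form an algebra closed under both diamonds. A valuation $V$ in this algebra gives each formula a \emph{value} $\val{\psi}$ in the algebra, by the usual Boolean and modal clauses together with
$$\val{\sharp_\beta}=\val{\sharp_\lambda\psi}=W,\qquad
\val{\sharp_\varepsilon\psi}=\begin{cases}W&\text{if }\val\psi\neq\emptyset,\\ \emptyset&\text{otherwise.}\end{cases}$$
For $V(p_i)=\{c_i\}$, the antecedent of $\varphi_k$ has value $\{b_1,\dots,b_k\}$ and its consequent has value $\emptyset$. Hence $\val{\varphi_k}\neq W$.

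\begin{prop}\label{p:approx}
Let $V$ be a valuation in this algebra. Let $\Phi$ be a finite set of formulas, closed under subformulas, with fewer than $k$ members of the form $\sharp_\lambda\psi$. Then there is a connected model $\model$ such that a formula $\psi\in\Phi$ is true throughout $\model$ iff $\val\psi=W$.
\end{prop}

\begin{proof}
There is an index $j$ such that $\val\psi\cap C\neq\{c_j\}$ for all $\sharp_\lambda\psi\in\Phi$. The frame is symmetric in the indices $1,\dots,k$, so we may assume $j=1$. Choose $h\geq1$ such that the value of each member of $\Phi$ contains all or none of the points $(i,n)$ with $|n|\geq h$. Call these points \emph{far}.

Delete the points $(i,n)$ with $n<-h$, and those with $i<k$ and $n>h$. Add the edges
$$(i,h)\longrightarrow(i+1,-h)\qquad(0\leq i<k).$$
Let $\model$ be the resulting frame, with universe $W'$ and the restriction of $V$. The points outside $C$ now form a single infinite path, the \emph{spine}, which starts at $(0,0)$ and visits $b_1,\dots,b_k$ in this order. The model is connected and has no infinite backward path. The points without successors, and the edges into them, are unchanged. So $\pi$ still defines $\{b_1,\dots,b_k\}$, and (\ref{eq:select}) holds in $\model$.

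We show by induction that each $\psi\in\Phi$ has truth set $\val\psi\cap W'$ in $\model$. This suffices, because all deleted points are far and some far points remain. Variables and Boolean operations are immediate. For the diamonds, the only change in the successors or predecessors of a point is that one far point may have been replaced by another. For $\sharp_\varepsilon\psi$, use connectedness and the fact that $\val\psi$ meets $W'$ if it is nonempty. The constant $\sharp_\beta$ is true everywhere.

It remains to show that the truth set $Z$ of a formula $\sharp_\lambda\psi\in\Phi$ is $W'$. By the first disjunct of $\lambda$, the set $Z$ contains all successors of the points $b_i$, and in particular all of $C$. By the same disjunct, a spine point belongs to $Z$ if the point two steps before it is $b_1$ or lies in $Z$. This holds for both choices of $\heartsuit$, since predecessors on the spine are unique. So $Z$ contains the whole spine after $b_1$. By the induction hypothesis, the choice of $j$ and (\ref{eq:select}), the formula $\sigma(\psi)$ fails at $b_1$ and at all earlier spine points. The second disjunct of $\lambda$ now puts $b_1$ in $Z$, and then, one at a time, the finitely many points before it.
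\end{proof}

\begin{proof}[Proof of Theorem \ref{t:neg}]
Suppose that $\lang_\Gamma$ has a finite axiomatization. We may assume that every rule has a substitution instance whose premises are all valid, since other rules are never applied. Choose $k\geq3$ such that every rule has fewer than $k$ subformulas of the form $\sharp_\lambda\psi$.

We claim that, under any valuation in the algebra above, a rule whose premises have value $W$ has a conclusion with value $W$. Suppose not. Let $\alpha$ be the conjunction of the premises of an offending rule, and let $\gamma$ be its conclusion. By Proposition \ref{p:approx}, there is a connected model $\model$ in which $\alpha$ is true everywhere and $\gamma$ is not. Take a substitution $t$ such that $t(\alpha)$ is valid, and define a substitution $s$ by
$$s(p)=(\boxplus\alpha\wedge p)\vee(\neg{\boxplus}\alpha\wedge t(p)).$$
Consider any connected model. If $\alpha$ is true throughout it, then $s(\psi)$ has the same truth set as $\psi$, for every $\psi$. Otherwise $s(\psi)$ has the same truth set as $t(\psi)$. In both cases $s(\alpha)$ is true everywhere. Truth at a point depends only on its connected component, so $s(\alpha)$ is valid. The $s$-instances of the premises are therefore derivable. Hence $s(\gamma)$ is derivable, and so valid. But in $\model$ it has the same truth set as $\gamma$, a contradiction.

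Values are compositional, so the claim extends to substitution instances of the rules. Thus every derivable formula has value $W$ under every valuation. It follows that $\varphi_k$ is not derivable, although it is valid by Proposition \ref{p:valid}.
\end{proof}

For $\heartsuit=\bdia$, the set $\{\varepsilon,\lambda\}$ is tame because $\mathsf B$ is not boxed in it, and $\{\varepsilon,\beta\}$ is tame because it has no rebounds. So the union of two finitely axiomatizable sets of connectives need not be finitely axiomatizable, and the two alternatives in the definition of tameness cannot be chosen separately for each connective.

A smaller example shows that the additional rule in Theorem \ref{t:tame} cannot be omitted, and that tameness cannot replace the absence of rebounds in Theorem \ref{t:kp}.

\begin{prop}
Let $\eta=\pi\wedge\fdia\fdia\top$ and $\chi(x)=\bdia x\vee(\neg\eta\wedge\fbx x)$. Then $\chi$ is weakly disjunctive and $\{\chi\}$ is tame, but $\logic_{\{\chi\}}$ is not Kripke complete.
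\end{prop}

\begin{proof}
The first two assertions are immediate. If $u\Vdash\eta$, then, as in Proposition \ref{p:valid}, the points other than $u$ and its ancestors form a pre-fixpoint of $\chi$. So $\sharp_\chi\to\neg\eta$ is valid.

Take disjoint copies of $\mathbb Z$ and of the negative integers, both with edges $n\longrightarrow n+1$, and give the point $0$ one new successor that has no successors. Then $\eta$ defines $\{0\}$, and the finite and cofinite sets are closed under both diamonds. Let $Z$ be a pre-fixpoint of $\chi$ among these sets. By the second disjunct of $\chi$, it contains the copy of the negative integers, so it is cofinite. By the first disjunct it is closed under successors, so it contains every point. Interpreting $\sharp_\chi$ as the set of all points therefore respects the axioms and rules of $\logic_{\{\chi\}}$ in this algebra, and it refutes $\sharp_\chi\to\neg\eta$.
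\end{proof}

\section{Future research}

Three questions remain open here.
\begin{itemize}
\item For finite $\Gamma$, tameness is a sufficient condition for finite axiomatizability, and we have not given a characterization. Is it decidable whether $\lang_\Gamma$ has a finite axiomatization, or whether $\logic_\Gamma$ is complete?
\item Adding connectives creates new validities, but also new invariants. Is every finite set of connectives contained in a finite set whose logic is finitely axiomatizable?
\item Nominals give a recursion another way of returning to a point it has visited. It would be interesting to find the analogue of a rebound for flat fragments of the hybrid $\mu$-calculus of \cite{tamura}.
\end{itemize}

\end{document}
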